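# Continual Thinning: How Sparse a Sound Lookahead Tree Can Be

Claude

*Autonomous unpublished manuscript*

**Search in poker is practical because it ignores nearly all legal actions. DeepStack keeps a handful at each public state, and gives up its soundness guarantee to do so. We ask how many actions have to be kept, and answer up to constant factors for games with independently dealt hands and public actions. Suppose the agent has $n_1$ possible hands, its opponent has $n_2$, and the agent acts $d$ times. In the worst case, exploitability $\epsilon$ takes**

$$\Theta\!\left(\frac{n_1}{1+\epsilon^2 d}+\frac{\ln\left(1+\epsilon^2(n_1+n_2)\right)}{\epsilon^2}\right)$$

**actions per decision, averaged along a line of play. The bound is independent of the number of legal actions, and it does not grow with depth.**

Game-playing programs depend on being able to ignore moves. With perfect information, a proof that a strategy is optimal needs every reply of the opponent but only one action of the agent at each state. This is the minimal tree of alpha-beta search (1).

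With imperfect information one action is not enough, because the agent has to play different hands differently without giving them away. DeepStack (2) brought heuristic search to this setting and proved it sound. To play at human speed it then restricts its lookahead to a few bets, and its authors note that their theorem does not survive this step. How sparse can a lookahead tree be if it is to remain sound?

Two cases are understood. An exact equilibrium needs only a number of actions bounded in terms of the numbers of hands (3). A single mixed action can be approximated with logarithmically small support (4–6). But approximating each decision separately lets errors add up over the game, and the opponent can steer play toward the largest ones. Dropping actions also changes what the remaining actions reveal. In general extensive-form games, small approximate solutions need not exist (7).

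We determine the answer at every depth and every sufficiently small error. The two vectors that DeepStack carries turn out to have different prices. The opponent's counterfactual values cost logarithmically many actions at each decision. The agent's own range can cost linearly many, but that price is paid for only about $1/\epsilon^2$ decisions, however long the game.

## Sparse Lookahead Trees

We consider finite two-player zero-sum games. The agent and the opponent are independently dealt one of $n_1$ and one of $n_2$ private hands. All later actions and chance events are public, and chance is independent of the hands. Payoffs lie in $[-1,1]$ and may depend on both hands in any way. Hold'em can be put in this form despite card removal (see the Supplementary Materials). A *line* is a path from the root of the public tree to a terminal state. The agent acts at most $d$ times on each line.

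A *sparse tree* keeps a nonempty *menu* of actions at each public state of the agent, and keeps everything at other states. It is *$\epsilon$-sound* if some strategy using only the menus has exploitability at most $\epsilon$ in the full game. Any solver can be run on such a tree: a strategy with exploitability $\gamma$ there has exploitability at most $\epsilon+\gamma$ in the full game.

The *breadth* of a sparse tree is the largest total menu size along one of its lines, divided by $d$. Let $B(n_1,n_2,d,\epsilon)$ be the supremum, over games, of the least breadth of an $\epsilon$-sound tree.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that, uniformly over $n_1,n_2,d\ge1$ and $0<\epsilon\le\epsilon_0$,*

$$B(n_1,n_2,d,\epsilon)=\Theta\!\left(\frac{n_1}{1+\epsilon^2 d}+\frac{\ln\left(1+\epsilon^2(n_1+n_2)\right)}{\epsilon^2}\right).$$

*If trees are measured by their largest menu instead, the answer is $\Theta\big(n_1+\epsilon^{-2}\ln(1+\epsilon^2n_2)\big)$ for every $d$.*

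The proof is in the Supplementary Materials. The table shows four special cases.

| Regime | Order of the breadth |
|---|---|
| High accuracy, $\epsilon^2(n_1+n_2)\le1$ | $n_1+n_2$ |
| Agent has no private information, any depth | $\epsilon^{-2}\ln(1+\epsilon^2n_2)$ |
| $n$ hands each, $d\le\epsilon^{-2}$ | $n$ |
| $n$ hands each, $d\ge n$ | $\epsilon^{-2}\ln(1+\epsilon^2n)$ |

## Continual Thinning

The upper bound comes from a procedure that thins any strategy, one decision at a time. Like re-solving (2, 8), it sees a subtree only through the agent's range and the opponent's values.

**Rounding with memory.** A decision writes these two vectors as an average of their successors. Thinning replaces that average by one with few terms. It remembers the errors made so far and chooses each new error so as not to reinforce them.

**Paying for errors.** The error at a decision is charged to the movement of the two vectors at that decision. Values are bounded, and a hand can be revealed only once. The expected total charge is therefore bounded independently of the length of the game.

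**A reserve of actions.** Some actions make a few hands much more likely, and no short menu can imitate many such actions. They are covered by a reserve of $O(n_1/\epsilon^2)$ extra actions, shared along the line. Each decision spends a fraction of what remains.

**Hard games.** For the lower bound, the opponent dictates how one of the two vectors may move. It offers only moves that cannot, to first order, undo the agent's earlier errors. This forces wide menus at half of the decisions on some line.

**Relationship to heuristic search.** Take an alternating game with $n$ hands each, $b$ legal actions per state, $d$ moves per player and no chance after the deal. It has $b^{2d}$ public terminal states. By the arithmetic–geometric mean inequality, uniformly random play in a tree of breadth $B$ reaches each of its terminal states with probability at least $(bB)^{-d}$. The two players' sparse trees therefore certify a $2\epsilon$-equilibrium with at most $2(bB)^d$ public terminal states, where $B=B(n,n,d,\epsilon)$. With perfect information $B=1$, which gives the order of the minimal alpha-beta tree.

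**Relationship to sparse equilibria and abstraction.** The closest results are the exact support bound of Schmid, Moravčík and Hladík (3) and the certificates of Zhang and Sandholm (7). Our high-accuracy upper bound is a version of the former and is not claimed as new. Zhang and Sandholm mix $O(D^2\epsilon^{-2}\log N)$ pure strategies in an $N$-node game, where $D$ counts the terminal sequences of a pure strategy. In the alternating game above, $D$ is exponential in $d$.

For a single average in $[-1,1]^n$, Reis and Rothvoss (6) obtain error $O(\sqrt{\log(2n/m)/m})$ with $m\le n$ terms. When $n_1=1$, Theorem 1 says that a whole game costs no more per decision than one such average. They also observe that short averages fail in the $\ell_1$ norm, which is the norm relevant to ranges. Our first term describes how that obstruction fades with depth. Unlike error bounds for abstraction (9), ours need no similarity between dropped and retained actions.

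**Relationship to rounding and information theory.** Lemma 3 is a variant of Bansal's sub-isotropic rounding (10) and uses his variance-corrected potential. It freezes tight constraints as in the work of Lovett and Meka (11). Charging exponential weights to variance is familiar from online learning (12). Equation (2) is the likelihood encoder of channel synthesis (13). Splitting beliefs, and bounding their movement by entropy, come from repeated games (14, 15). Offering moves orthogonal to the current error comes from balancing games (16).

## Discussion

Sparse lookahead and soundness are compatible, and depth adds nothing to the number of actions needed per decision. Like the minimal alpha-beta tree, the result describes what a search has to contain. It gives no way to find the menus without examining the other actions.

DeepStack also restricts its opponent. Applying Theorem 1 to both players gives a doubly sparse game whose value is within $\epsilon$ of the true value, and which contains an $\epsilon$-exploitable strategy for each player. We do not claim that every equilibrium of that game is safe.

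The constants are large and have not been optimized. Heads-up no-limit hold'em, with 1,326 hands and meaningful errors far below one percent of the stack, lies in the high-accuracy regime. There the worst case is linear in the number of hands. This suggests that any justification of DeepStack's five or six actions has to use the particular payoffs of poker.

---

# Supplementary Materials

## Games with Public Actions

We write $i$ for the agent's hand, $j$ for the opponent's, and $u_z(i,j)$ for the opponent's payoff at a terminal state $z$. The root is $s_0$, and $sa$ is the state after action $a$ at $s$.

Fix an agent strategy $\sigma$. Let $p_s$ be its range at $s$, and let $w_s(j)\in[-1,1]$ be the opponent's best-response value with hand $j$, conditional on reaching $s$. At an agent state put $\lambda_a=\sum_i p_s(i)\sigma(a\mid s,i)$, and discard actions with $\lambda_a=0$. Then

$$(p_s,w_s)=\sum_a\lambda_a\,(p_{sa},w_{sa}).\tag{1}$$

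At other states the range does not change. At an opponent state $w_s$ is the coordinatewise maximum of the $w_{sa}$, and at a chance state it is their expectation. At a terminal state $w_z(j)=\sum_ip_z(i)u_z(i,j)$.

To put hold'em in this form, deal the two hands and the board from three separate decks. Multiply each payoff by the likelihood ratio of the true deal to this one, for the cards dealt so far. Every strategy profile keeps its expected payoff. The ratio is at most $\binom{52}{2}\binom{52}{5}\big/\big(\binom{50}{2}\binom{48}{5}\big)<1.65$, so the payoff scale changes by less than that factor.

## Proof of Theorem 1

The proof has three parts. First, we turn new weights in (1) into a strategy (Lemmas 1 and 2). Second, we choose sparse weights whose errors do not accumulate (Lemmas 3 to 5 and Theorem 2). Third, we construct games that force wide menus (Lemmas 6 to 10).

### From weights to strategies

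Suppose that at each agent state $\lambda$ is replaced by a probability vector $\tilde\lambda$, whose support is the menu. Define

$$\bar p_s=\sum_a\tilde\lambda_a p_{sa},\qquad \tilde\sigma(a\mid s,i)=\frac{\tilde\lambda_a\,p_{sa}(i)}{\bar p_s(i)},\tag{2}$$

with $\tilde\sigma(a\mid s,i)=\tilde\lambda_a$ if $\bar p_s(i)=0$. The vectors $p_s$ and $w_s$ always refer to the original strategy $\sigma$.

For $s$ in the sparse tree and $p_s(i)>0$, let $\ell_s(i)$ be the sum of $\ln(\bar p_t(i)/p_t(i))$ over the agent states $t$ strictly before $s$. All these terms are finite. Put $\ell_s(i)=0$ if $p_s(i)=0$, and let $D_s=\langle p_s,\ell_s\rangle$.

**Lemma 1.** *Fix an opponent hand $j$ and a pure plan for it. Let $Q$ be the law of the terminal state when the agent's actions are drawn from $\tilde\lambda$. Against $\tilde\sigma$ the plan earns at most*

$$\mathbb E_Q\,w_z(j)+\sqrt{2\,\mathbb E_Q D_z}.$$

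**Proof.** Extend $Q$ to pairs $(z,i)$ by drawing $i$ from $p_z$, so that $\mathbb E_Q u_z(i,j)=\mathbb E_Qw_z(j)$. Let $P$ be the true law of $(z,i)$ under $\tilde\sigma$. Multiplying (2) along the line to $z$ gives $Q(z,i)/P(z,i)=e^{\ell_z(i)}$ whenever $Q(z,i)>0$. Hence $\mathrm{KL}(Q\|P)=\mathbb E_QD_z$. Pinsker's inequality, $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(Q\|P)}$, finishes the proof. ∎

**Lemma 2.** *Every game has a $0$-sound tree with menus of size at most $n_1+n_2$.*

**Proof.** Take $\sigma$ optimal. The pairs in (1) lie in an affine space of dimension $n_1+n_2-1$. By Carathéodory's theorem, some $\tilde\lambda$ with at most $n_1+n_2$ nonzero entries also satisfies (1). Then $D_z=0$, and $w_s(j)$ is a supermartingale under $Q$. Apply Lemma 1. ∎

### Thinning

In this part $0<\epsilon\le1/2$, and

$$k=\epsilon^{-2},\qquad L=\ln\big(e+\epsilon^2(n_1+n_2)\big),\qquad m=kL,\qquad \eta=\epsilon m/36.$$

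Call $\xi\in\mathbb R^{n_2}$ *tame* if $\max_j\xi(j)\le L$ and $\sum_je^{\xi(j)}\le ke^L$. The zero vector is tame, and decreasing coordinates preserves tameness. Squares of vectors are taken coordinatewise.

**Lemma 3.** *For $a$ in a finite set $A$, let $t^0_a\in[0,1]$, let $x_a\in[-\frac19,\frac19]^{n_2}$, and let $v_a$ be a Euclidean vector. Suppose $\xi+9\sum_at^0_ax_a^2$ is tame. Given $K$ linear functionals, there is $t\in[0,1]^A$ that agrees with $t^0$ on all of them, such that:*

1. *at most $2(K+k+2)$ coordinates of $t$ lie in $(0,1)$;*
2. *$\xi+\sum_a(t_a-t_a^0)x_a$ is tame;*
3. *$\|\sum_a(t_a-t_a^0)v_a\|^2\le4\sum_at_a^0\|v_a\|^2$.*

**Proof.** Define

$$E(t)=\xi+\sum_a(t_a-t_a^0)x_a+9\sum_at_a(1-t_a)x_a^2,\qquad S(t)=\sum_je^{E_j(t)},$$

$$F(t)=\Big\|\sum_a(t_a-t_a^0)v_a\Big\|^2+4\sum_at_a(1-t_a)\|v_a\|^2.$$

Let $T$ consist of the $t\in[0,1]^A$ that agree with $t^0$ on the functionals, have $E(t)$ tame, and satisfy $F(t)\le F(t^0)$. This set is compact and contains $t^0$. Each of its points satisfies conclusions 2 and 3. Choose $t\in T$ of largest Euclidean norm, and suppose it has $f>2(K+k+2)$ fractional coordinates.

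For any positive semidefinite $f\times f$ matrix $M$,

$$\theta^{\mathsf T}M\theta\le4\sum_aM_{aa}\theta_a^2\tag{3}$$

holds on a subspace of codimension at most $f/4$. To see this, discard zero rows and columns and rescale to unit diagonal. The trace is then at most $f$, so at most $f/4$ eigenvalues exceed $4$.

Choose $\theta\ne0$, supported on the fractional coordinates, as follows. It is annihilated by the $K$ functionals. It is orthogonal to $\nabla S$, to $\nabla F$, and to $\nabla E_j$ for each of the at most $k$ indices with $E_j(t)=L$. It satisfies (3) for the Gram matrix of the $v_a$ and for $\sum_je^{E_j}\nabla E_j\nabla E_j^{\mathsf T}$, both restricted to the fractional coordinates. This takes at most $K+k+2+f/2<f$ linear conditions, so $\theta$ exists.

Consider the line $t+h\theta$. On it, $F$ and each $E_j$ with $E_j(t)=L$ are concave quadratics with zero slope at $h=0$. The other $E_j$ stay below $L$ for small $h$. Since $|\partial_aE_j|\le2|x_a(j)|$, inequality (3) gives

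$$\frac{d^2S}{dh^2}\Big|_{h=0}\le(16-18)\sum_je^{E_j}\sum_a\theta_a^2x_a(j)^2.$$

If the right side is negative, $S$ has a local maximum at $h=0$. Otherwise $\theta_ax_a=0$ for all $a$, and $S$ is constant on the line. Thus $t\pm h\theta\in T$ for small $h>0$. One of these points has larger norm than $t$, a contradiction. ∎

We measure what a range still hides by two concave functions,

$$H(p)=\sum_ip(i)\ln\Big(1+\frac1{kp(i)}\Big),\qquad U(p)=\sum_i\sqrt{p(i)},$$

where terms with $p(i)=0$ vanish. Jensen's inequality gives $0\le H\le L$ and $0\le U\le\sqrt{n_1}$. At an agent state write $\Delta H=H(p_s)-\sum_a\lambda_aH(p_{sa})$, and define $\Delta U$ likewise. Call $i$ *light* if $0<p_s(i)\le1/k$, and *heavy* if $p_s(i)>1/k$. Let $v_a$ have coordinates $(p_{sa}(i)-p_s(i))/\sqrt{p_s(i)}$, for light $i$.

**Lemma 4.** *One can write $\|v_a\|^2=\alpha_a+\beta_a^2$, with $\alpha_a,\beta_a\ge0$, so that*

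$$\sum_a\lambda_a\alpha_a\le200\,\Delta H,\qquad \sum_a\lambda_a\beta_a\le6\,\Delta U.$$

**Proof.** Abbreviate $p=p_s(i)$ and $p'=p_{sa}(i)$. Let $\alpha_a$ collect the coordinates with $p'\le4p$, and $\beta_a^2$ the others.

The function $\psi(x)=x\ln(1+1/(kx))$ has $\psi''(x)=-1/(x(1+kx)^2)$. By (1),

$$\Delta H=\sum_a\lambda_a\sum_{i:\,p>0}\big[\psi(p)+\psi'(p)(p'-p)-\psi(p')\big],$$

and every bracket is nonnegative. For light $i$ we have $-\psi''\ge1/(100p)$ on $(0,4p]$. If also $p'\le4p$, the bracket is therefore at least $(p'-p)^2/(200p)$. This proves the first bound.

If $p'>4p$, then $p'-p\le3(\sqrt{p'}-\sqrt p)^2$. Bounding the Euclidean norm by the $\ell_1$ norm,

$$\sum_a\lambda_a\beta_a\le3\sum_a\lambda_a\sum_{i:\,p>0}\frac{(\sqrt{p'}-\sqrt p)^2}{\sqrt p}=6\,\Delta U.\qquad∎$$

Thinning carries a value error $\xi_s$ and a reserve $R_s$, starting from $\xi_{s_0}=0$ and $R_{s_0}=n_1/\epsilon^2$. Let $g(w)=w-\epsilon w^2$, which is increasing, concave and $2$-Lipschitz on $[-1,1]$. At an agent state put $y_a=g(w_{sa})-g(w_s)$, coordinatewise, and update

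$$\xi_{sa}=\xi_s+\eta\sum_{a'}\tilde\lambda_{a'}y_{a'},\qquad X_s=\frac{R_s\,\Delta U}{2\sqrt{n_1}},\qquad R_{sa}=R_s-X_s.\tag{4}$$

At other states $\xi$ and $R$ do not change. The reserve stays positive, because $X_s\le R_s/2$. Define

$$\Pi_s=D_s+\frac{800\,H(p_s)}{m}+\frac{576\sqrt{n_1}\,U(p_s)}{R_s}.$$

**Lemma 5.** *If $\xi_s$ is tame at an agent state, there is $\tilde\lambda$ with support of size at most $9m+2\min(X_s,n_1)$ such that $\xi_{sa}$ is tame and $\sum_a\tilde\lambda_a\Pi_{sa}\le\Pi_s$.*

**Proof.** If $X_s\le n_1$, set $r_a=m+R_s\beta_a/(12\sqrt{n_1})$ and *protect* the heavy hands, of which there are at most $k$. If $X_s>n_1$, set $r_a=m$ and protect all hands. By Lemma 4, $\sum_a\lambda_ar_a$ is at most $m+X_s$ in the first case. It equals $m$ in the second.

Keep $\tilde\lambda_a=\lambda_a$ whenever $\lambda_ar_a\ge1$. To the other actions apply Lemma 3, with $t_a^0=\lambda_ar_a$, $x_a=\eta y_a/r_a$, Euclidean vectors $v_a/r_a$, and $\xi=\xi_s+\eta\sum_a\lambda_ay_a$, the last sum being over all actions. Set $\tilde\lambda_a=t_a/r_a$. Choose the functionals so that $\tilde\lambda$ and $\lambda$ give the same weighted sums of

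$$1,\quad r_a,\quad\langle p_{sa},\ell_s\rangle,\quad H(p_{sa}),\quad U(p_{sa}),\quad\text{and }p_{sa}(i)\text{ for protected }i.$$

To check the hypotheses, note that $|y_a(j)|\le2$, so $|x_a(j)|\le\epsilon/18$. Let $V=\sum_a\lambda_a(w_{sa}-w_s)^2$. By (1), $\sum_a\lambda_ay_a=-\epsilon V$, while

$$9\sum_at_a^0x_a^2\le36\eta^2V/m=\eta\epsilon V.$$

Hence $\xi+9\sum_at^0_ax_a^2\le\xi_s$ is tame. Conclusion 2 of Lemma 3 then says that $\xi_{sa}$ is tame.

At most $\sum_a\tilde\lambda_ar_a=\sum_a\lambda_ar_a$ actions have $\tilde\lambda_ar_a\ge1$. Every other action in the support has fractional $t_a$. The support size is thus at most $m+X_s+4k+14$ in the first case and $m+2n_1+2k+14$ in the second. Both meet the claimed bound, as $m\ge k\ge4$.

It remains to bound $\Pi$. Since $\langle\bar p_s,\ell_s\rangle=D_s$,

$$\sum_a\tilde\lambda_aD_{sa}-D_s=\mathrm{KL}(\bar p_s\|p_s)\le\sum_{i:\,p_s(i)>0}\frac{(\bar p_s(i)-p_s(i))^2}{p_s(i)}.$$

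Protected hands contribute nothing, so the right side is zero in the second case. In the first case, Lemmas 3 and 4 bound it by

$$4\sum_a\frac{\lambda_a\|v_a\|^2}{r_a}\le4\sum_a\lambda_a\Big(\frac{\alpha_a}{m}+\frac{12\sqrt{n_1}\,\beta_a}{R_s}\Big)\le\frac{800\,\Delta H}{m}+\frac{288\sqrt{n_1}\,\Delta U}{R_s}.$$

The second term of $\Pi$ falls on average by exactly $800\,\Delta H/m$. The third falls by at least $288\sqrt{n_1}\,\Delta U/R_s$, because $U(p_s)\le\sqrt{n_1}$ implies

$$\frac{U(p_s)-\Delta U}{1-\Delta U/(2\sqrt{n_1})}\le U(p_s)-\frac{\Delta U}2.\qquad∎$$

**Theorem 2.** *For every strategy $\sigma$ and $0<\epsilon\le1/2$, there is a strategy $\tilde\sigma$ against which each opponent hand has best-response value at most $90\epsilon$ higher than against $\sigma$. Its menus have size at most $9m+2n_1$. Along every line their sizes sum to at most $9md+2n_1\min(d,\epsilon^{-2})$.*

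**Proof.** Apply Lemma 5 from the root down, and define $\tilde\sigma$ by (2). Along a line the $X_s$ sum to at most $n_1/\epsilon^2$, which gives the size bounds.

Fix $j$ and a pure plan. Under $Q$, the process $\Pi_s$ is a supermartingale, so

$$\mathbb E_QD_z\le\Pi_{s_0}\le800\epsilon^2+576\epsilon^2.$$

The process $g(w_s(j))-\xi_s(j)/\eta$ is also a supermartingale. This follows from (4) at agent states, from monotonicity of $g$ at opponent states, and from concavity at chance states. Since $\xi_z(j)\le L$ and $w-\epsilon\le g(w)\le w$,

$$\mathbb E_Qw_z(j)\le w_{s_0}(j)+\epsilon+L/\eta=w_{s_0}(j)+37\epsilon.$$

Lemma 1 adds at most $\sqrt{2752}\,\epsilon<53\epsilon$. ∎

### Games that force wide menus

The symbols of the previous part are now free for reuse. Fix a large absolute constant $A$ (the value $e^{51}$ suffices). Put $\epsilon_0=1/(400A)$, let $\epsilon\le\epsilon_0$, and write $\delta=200\epsilon$.

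We use two games, each with $d$ rounds and a public *target* vector. In each round the opponent *offers* a finite list of possible targets whose convex hull contains the current one. The agent picks the next target from the list. Offering only the current target is a *pass*.

- In the **range game**, the agent has one of $n$ equally likely hands and the opponent has one hand. Targets are probability vectors $p$, starting from the uniform one. At the end the opponent names a set $T$ and receives $\mathbf 1[i\in T]-p(T)$.
- In the **value game**, the agent has one hand and the opponent has one of $n$ equally likely hands. Targets are vectors $y\in[-1,1]^n$, starting from $0$. At the end the opponent receives $y_j$.

A *restriction* allows finitely many offers at each state, always including the pass. Both games and all their restrictions have value $0$. The opponent secures $0$ by passing and naming $T=\emptyset$. The agent holds it to $0$ by writing each target as a convex combination of the offered ones, with weights $\lambda_a$. In the value game it plays $\lambda$. In the range game it picks $p^a$ with probability $\lambda_ap^a_i/p_i$, which keeps its range equal to the target.

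Say that a game *forces* $m$ if every $\epsilon$-sound tree has a line on which at least $d/2$ menus have more than $m$ actions. Such a tree has breadth at least $m/2$.

**Lemma 6.** *If either game forces $m$, so does one of its finite restrictions.*

**Proof.** At each agent state, the choices of a menu and of action distributions supported on it form a compact space. The product over all states is compact. For a restriction $\Gamma$, consider the points that concede at most $\epsilon$ in $\Gamma$ and have no line of the stated kind in $\Gamma$. They form a closed set, which shrinks as $\Gamma$ grows. Any two restrictions lie in a third. So if all these sets were nonempty, they would have a common point. Every line, and every pure opponent strategy, lies in some restriction. The common point would therefore show that the full game does not force $m$. ∎

Now fix an $\epsilon$-sound tree and a strategy in it that concedes at most $\epsilon$. Each proof below gives a rule for making offers until a stopping condition holds, after which the opponent passes. Call a round before stopping *narrow* if its menu has at most $m$ actions, and let $N$ count the narrow rounds. To force $m$ it suffices to show

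$$\Pr(\text{stop})\le\tfrac13,\qquad \mathbb EN\le\tfrac d6.\tag{5}$$

Indeed, by Markov's inequality, play then has positive probability of never stopping while $N\le d/2$.

In the range game let $r$ be the agent's actual range, which is a martingale. Under any rule for offers, naming the best set $T$ shows that at the end

$$\mathbb E\|p-r\|_1\le2\epsilon=\delta/100.\tag{6}$$

We measure error with the Huber function $\phi(x)=\max_{|\theta|\le1}(\theta x-\delta\theta^2/2)$. It equals $x^2/(2\delta)$ for $|x|\le\delta$ and satisfies $0\le\phi(x)\le|x|$. For $|t|\le\delta/2$,

$$\phi(t+x)\ge\phi(t)+\phi'(t)x+\tfrac12\phi(x).\tag{7}$$

This holds because $\phi''=1/\delta$ within $\delta/2$ of $t$, so the Taylor remainder is at least $\phi(2x)/4\ge\phi(x)/2$.

**Lemma 7.** *The range game forces $m=n/\big(8(1+\delta^2d)\big)$.*

**Proof.** Let $t_i=n(p_i-r_i)$ and $\Psi=\frac1n\sum_i\phi(t_i)\le\|p-r\|_1$. Stop when $\Psi>\delta/16$. Until then, $G=\{i:|t_i|\le\delta/2\}$ has at least $n/2$ elements, since $\phi(\delta/2)=\delta/8$.

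Let $u$ be uniform on $G$. Consider the polytope of distributions $\mu$ on $G$ with $\sum_i\phi'(t_i)(\mu_i-u_i)=0$. It contains $u$, and each vertex is supported on at most two hands. Offer $p+(\mu-u)/(2d)$ for every vertex $\mu$. No coordinate falls by more than $1/(nd)$ in a round, so these are probability vectors.

Let $\bar\mu$ be the agent's expected choice and $x=n(\bar\mu-u)/(2d)$. By Jensen's inequality and (7), the expected increase of $\Psi$ is at least $\frac1{2n}\sum_{i\in G}\phi(x_i)\ge0$.

In a narrow round the support $S$ of $\bar\mu$ has at most $2m\le|G|/2$ elements, so $\sum_{i\in S}x_i\ge n/(4d)$. Taking $\theta=\delta$ in the definition of $\phi$,

$$\sum_{i\in S}\phi(x_i)\ge\frac{\delta n}{4d}-m\delta^3\ge\frac{\delta n}{8d}.$$

A narrow round thus raises $\Psi$ by at least $\delta/(16d)$ in expectation. By (6), $\mathbb EN\le0.16\,d$ and $\Pr(\text{stop})\le0.16$, which gives (5). ∎

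The logarithmic term needs offers in which every short mixture is biased.

**Lemma 8.** *Let $m$ be a positive integer and $1\le\rho\le\sqrt m$. Let $q$ be a probability vector on $n$ hands, and $G$ a set with $q(G)\ge1/2$ on which $q_i\le e^{-90\rho^2}/m$. For any $f_1,f_2\in\mathbb R^n$ there are $x_1,\dots,x_{2m}\in[-1,1]^n$, supported on $G$, summing to zero and orthogonal to $q,f_1,f_2$, such that every convex combination $\bar x$ of at most $m$ of them satisfies*

$$q\Big\{i:\bar x(i)\ge\frac{\rho}{4\sqrt m}\Big\}\ge e^{-90\rho^2}.$$

**Proof.** A sum of $m$ independent uniform signs is at least $\kappa\sqrt m$ with probability at least $e^{-9\kappa^2/2}$, for $3\le\kappa\le\sqrt m/2$ (17; see also Lemma 11 of 6). It is therefore at least $\rho\sqrt m$ with probability at least $e^{-41\rho^2}$. For this take $\kappa=3\rho$ if $m\ge36\rho^2$, and use the bound $2^{-m}$ otherwise.

For uniform $\zeta\in\{\pm1\}^{2m}$, let $h_a(\zeta)=\frac12\big(\zeta_a-\frac1{2m}\sum_{a'}\zeta_{a'}\big)$. These numbers lie in $[-1,1]$ and sum to zero. Let $\lambda$ be a probability vector that vanishes on a set $O$ of $m$ indices. Then $\sum_a\lambda_ah_a$ equals $-\frac1{4m}\sum_{a\in O}\zeta_a$ plus an independent symmetric variable. So the half-space $\{\zeta:\sum_a\lambda_ah_a(\zeta)\ge\rho/(4\sqrt m)\}$ has probability at least $\pi:=e^{-42\rho^2}$.

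Draw $K=m\lceil\pi^{-2}\rceil$ independent samples $\zeta^1,\dots,\zeta^K$. We use the relative Vapnik–Chervonenkis inequality (18). For a class with growth function $\Gamma$, it bounds by $4\Gamma(2K)e^{-\alpha^2K/4}$ the probability that some set, of measure $P$, has sample frequency below $P-\alpha\sqrt P$. For half-spaces in $\mathbb R^{2m}$, Sauer's lemma gives $\Gamma(2K)\le(2K/m)^{3m}$. With $\alpha=\sqrt\pi/2$ the bound is less than $1$. Hence we can fix samples such that each of our half-spaces contains at least $\pi K/2$ of them.

On $G$ we have $q_i\le1/(48K)$. Greedily form disjoint sets $G_1,\dots,G_K\subseteq G$, each of mass between $1/(4K)$ and $1/(2K)$. On each $G_l$, let $\omega$ be a vertex of the polytope of vectors in $[-1,1]^{G_l}$ orthogonal to $q,f_1,f_2$. All but at most three of its coordinates are $\pm1$. Orthogonality to $q$ then shows that the hands in $G_l$ with $\omega_i=1$ have mass at least $q(G_l)/2-3/(48K)\ge1/(16K)$.

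Set $x_a(i)=\omega_ih_a(\zeta^l)$ on $G_l$, and $x_a(i)=0$ elsewhere. The set in the statement has mass at least $\pi/32\ge e^{-90\rho^2}$. ∎

In the next two lemmas assume $\delta^2n\ge e^{600}$, and put

$$\Lambda=\frac{\ln(\delta^2n)}{100}\ge6,\qquad m=\Big\lfloor\frac{\Lambda}{A^2\delta^2}\Big\rfloor.$$

Then $\Lambda\le m\le ne^{-99\Lambda}$.

**Lemma 9.** *The range game forces this $m$.*

**Proof.** If $d<\Lambda/\delta^2$, Lemma 7 suffices, since $n/(8(1+\Lambda))\ge m$. Otherwise put $\tau=\sqrt{\Lambda/(4d)}\le\delta/2$. Let $t_i=p_i/r_i-1$ and $\Psi=\sum_ir_i\phi(t_i)$, where a term with $r_i=0$ is read as $p_i$. By the definition of $\phi$, the function $\Psi$ is jointly convex in $(p,r)$ and at most $\|p-r\|_1$. Stop when $\Psi>\delta/32$.

We maintain inductively that each round multiplies $\|p\|_2^2$ by at most $1+4\tau^2$. Thus $\|p\|_2^2\le e^\Lambda/n$ throughout.

Before stopping, the hands with $r_i>0$ and $|t_i|\le\delta/2$ have $r$-mass at least $3/4$. They satisfy $r_i\le2p_i$, so those among them with $r_i>16e^\Lambda/n$ have mass at most $1/4$. Let $G$ consist of the rest. Since $16e^\Lambda/n\le e^{-90}/m$, Lemma 8 applies with $q=r$ and $\rho=1$. Take $f_1(i)=r_i\phi'(t_i)$ and $f_2(i)=r_ip_i$ on $G$, and offer

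$$p^a_i=p_i+\tau r_ix_a(i).$$

These are probability vectors averaging to $p$. Orthogonality to $f_2$ gives $\|p^a\|_2^2\le(1+4\tau^2)\|p\|_2^2$, as required.

Let $\bar x$ be the agent's expected choice. By Jensen's inequality, (7) and orthogonality to $f_1$, the expected increase of $\Psi$ is at least $\frac12\sum_ir_i\phi(\tau\bar x(i))\ge0$. In a narrow round this is at least

$$\frac{e^{-90}}2\cdot\frac{\tau^2}{32m\delta}\ge\frac{e^{-90}A^2}{256}\cdot\frac\delta d\ge\frac\delta d.$$

By (6), $\mathbb EN\le0.01\,d$ and $\Pr(\text{stop})\le0.32$, which gives (5). ∎

**Lemma 10.** *The value game forces this $m$.*

**Proof.** At the start of a round, or at the end of the game, let $w_j$ be the supremum of what hand $j$ can earn from there. Passing shows that $w_j\ge y_j$. Put

$$v_j=w_j-y_j+\delta y_j^2\ge\delta y_j^2,\qquad\eta=\frac\Lambda\delta,\qquad\Psi=-\frac1\eta\ln\Big(\frac1n\sum_je^{-\eta v_j}\Big).$$

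The function $\Psi$ is increasing and concave in $v$, and is nonnegative here. Initially it is at most the mean of $w$, hence at most $\epsilon$. Stop when $\Psi>\delta/8$.

Let $q_j=e^{\eta(\Psi-v_j)}/n$, a probability vector, and let $G=\{j:|y_j|\le1/2\}$. Before stopping, $q_j\le e^{\Lambda/8}/n\le e^{-90\Lambda}/m$. Outside $G$ we have $v_j>\delta/4$, so $q(G)\ge1-e^{-\Lambda/8}\ge1/2$.

Put $\gamma=\Lambda/d$ and $\tau=1/(20\sqrt d)$. Apply Lemma 8 with $\rho=\max(1,\sqrt\gamma)$ and $f_1=f_2=0$, and offer

$$y^a_j=y_j+\frac{\tau x_a(j)}{1-2\delta y_j}.$$

These lie in $[-1,1]^n$ and average to $y$. Expanding the square,

$$-y_j^a+\delta(y_j^a)^2\le-y_j+\delta y_j^2-\tau x_a(j)+4\delta\tau^2.$$

Use primes for quantities after the round, and let $\bar x$ be the agent's expected choice. Making this offer is one of the opponent's options, so $\mathbb Ew'\le w$. Hence $\mathbb Ev'\le v-\tau\bar x+\delta/(100d)$ coordinatewise, and Jensen's inequality gives

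$$\mathbb E\Psi'\le\Psi+\frac{\delta}{100d}-\frac{\ln Z}\eta,\qquad Z=\sum_jq_je^{\eta\tau\bar x(j)}.$$

Let $f(x)=e^x-1-x\ge0$. As $\bar x$ is orthogonal to $q$, we have $Z=1+\sum_jq_jf(\eta\tau\bar x(j))\ge1$. In a narrow round, Lemma 8 gives

$$Z\ge1+e^{-90\rho^2}f\big(A\rho\sqrt\gamma/80\big)\ge e^\gamma.$$

For $\gamma\le1$ the last step uses $f(x)\ge x^2/2$ and $1+2\gamma\ge e^\gamma$. For $\gamma>1$ it uses $f(x)\ge e^x/2$ at $x=A\gamma/80$. So in a narrow round $(\ln Z)/\eta\ge\delta/d$.

Let $\Psi_*$ be the value of $\Psi$ on stopping, or at the end if play never stops. Summing over the rounds up to that time,

$$\mathbb E\Psi_*+\frac\delta d\,\mathbb EN\le\epsilon+\frac\delta{100}=0.015\,\delta.$$

Thus $\mathbb EN\le0.015\,d$ and $\Pr(\text{stop})\le0.12$, which gives (5). ∎

### Completing the proof

Write $J(n)=\epsilon^{-2}\ln(1+\epsilon^2n)$. Then $J(n)\le n$ and $J(n_1+n_2)\le J(n_1)+J(n_2)$.

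For the upper bounds, suppose first that $\epsilon^2(n_1+n_2)\le1$. Then $J(n_1+n_2)\ge(n_1+n_2)/2$, and Lemma 2 suffices. Otherwise apply Theorem 2 to an optimal strategy, with $\epsilon/90$ in place of $\epsilon$. Its parameter $m$ is then $O(J(n_1+n_2))$. The breadth is $O\big(J(n_1+n_2)+n_1/(1+\epsilon^2d)\big)$, and the largest menu is $O(n_1+J(n_2))$.

For the lower bounds, note that $B$ is nondecreasing in $n_1$ and $n_2$, since hands can be duplicated, and nonincreasing in $\epsilon$. Lemmas 6 and 7 give $B=\Omega\big(n_1/(1+\epsilon^2d)\big)$.

Now let $n$ be $n_1$ or $n_2$. If $\delta^2n\ge e^{600}$, Lemma 6 together with Lemma 9 or Lemma 10, respectively, gives $B=\Omega(J(n))$. If not, define $\epsilon'>\epsilon$ by $(200\epsilon')^2n=e^{600}$. When $\epsilon'\le\epsilon_0$, the bound at $\epsilon'$ gives $B=\Omega(n)$. When $\epsilon'>\epsilon_0$, the number $n$ is at most an absolute constant, and the trivial bound $B\ge1$ gives the same conclusion. In every case $B=\Omega(J(n))$.

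The largest of these three lower bounds is at least a third of their sum, which proves the formula for $B$. The lower bound on the largest menu is its case $d=1$, since a game with one decision has at most $d$ decisions for every $d$. ∎
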